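# Linear feedback plus correlated sampling approximates optimal probabilistic tubes in partially nested Gaussian networks at small risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic MPC tightens its constraints by a probabilistic tube computed for a linear output feedback. We ask how much smaller the tube can be for an arbitrary nonlinear controller with the same information. We consider $M$ linear subsystems with Gaussian noise and partially nested information. The tube covers $T$ steps and is an intersection of $m$ concentric slabs or ellipsoids. At every fixed risk $\varepsilon\le 1/2$, linear feedback can lose an arbitrarily large factor, already for $M=2$ and $T=1$. Our main result is that a single nonlinear operation, correlated sampling, bounds the loss when $\varepsilon$ is below a threshold depending only on $M$. A semidefinite program then yields a controller whose tube is within a factor $O_M\big(T^{3M/2}\ln(1/\varepsilon)\sqrt{\ln(m/\varepsilon)}\big)$ of the optimum over all measurable randomized controllers. This factor is independent of the system matrices, the noise covariances and the dimensions. Some restriction on the risk is necessary, since for $M=3$ the guarantee fails for $\varepsilon>1/4$.

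## I. Introduction

Stochastic Model Predictive Control (MPC) commonly splits the state into a nominal trajectory and an error. A feedback law keeps the error in a probabilistic reachable set (PRS), or tube, and the constraints are tightened by this set [2]. The size of the tube therefore decides which constraints can be met.

Mark and Liu [1] construct such tubes for networks under output feedback, using structured linear gains and covariance bounds from linear matrix inequalities (LMIs). They observe that the distributed design is more conservative than the centralized one. This raises the question of how much of the tube is forced by the limited information, and what a controller must look like to avoid the rest.

For quadratic costs and partially nested information, linear feedback is optimal [3], [4]. The proof is a projection in $L^2$. Under a chance constraint, a controller may behave arbitrarily on an event of probability $\varepsilon$, and no subsystem need know when this event occurs. The projection argument then fails, and so does its conclusion. This paper identifies a class of controllers that takes the place of linear feedback.

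### Related work

Linear optimality in Gaussian teams extends to exponential costs [5] and to convex quadratic constraints in expectation [6]. Quadratic invariance makes the search over linear controllers convex [7]. For almost-sure constraints and bounded disturbances, [8] gives a conic lower bound on the cost of all decentralized policies. These results constrain the controller on the whole sample space. Recent exactness results for chance-constrained control [9], [10] are centralized and compare affine policies with one another.

In Witsenhausen's problem, quantization beats linear control by an unbounded factor [11], and lattice strategies together with linear ones are approximately optimal [12]. The mechanism there is signaling, which partial nestedness excludes. We know of no earlier guarantee against all nonlinear distributed controllers under a chance constraint that is uniform in the plant data.

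Correlated sampling is a known tool [13]–[15], as is agreement by randomly shifted rounding [16]. Our proof borrows ideas from self-correction [17], from fillings by random cones [18] and from Hoeffding's decomposition [19]. The three-subsystem example adapts the modulo-sum idea of [20].

### Contribution

We add one operation to linear feedback. Subsystems that know a quantity approximately use a common seed to draw, with high probability, exactly the same noisy copy of it. No message is sent.

1. For Gaussian noise, partially nested information and $\varepsilon\le\varepsilon_M$, these controllers approximate the smallest symmetric tube within a factor independent of the plant (Theorem 1). They are designed by a semidefinite program (SDP) whose size is polynomial for fixed $M$.
2. Under the same assumptions, linear feedback loses at most a further factor $1+\varepsilon/\vartheta$, where $\vartheta$ measures the angles between the information subspaces (Corollary 1). A loss of order $\varepsilon/\vartheta$ does occur (Proposition 1).
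3. With finite delays and a controllable plant, a version with enlarged risk and radius holds for pointwise-in-time constraints on an infinite horizon (Corollary 2).

The result is structural. Our threshold $\varepsilon_M$ is very small, and we do not claim that the dependence on $M$ or $T$ is sharp.

### Outline

Section II states the problem. Section III introduces the controller and the LMIs and gives the main result with its consequences. Section IV contains two examples, and Section V concludes. The longer proofs are in the appendix.

## II. Preliminaries

### A. Notations

We write $\mathcal M=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $X^+$ is the pseudoinverse. All projections are orthogonal, and $P^\perp=I-P$. The relation $a\lesssim b$ means $a\le cb$ with $c$ depending only on $M$.

We use two standard facts. If $X$ is a centered Gaussian vector with $\mathbb E|X|^2\le\rho^2$, if $g\sim\mathcal N(0,I)$, and if $Y$ is any square-integrable random vector, then for $t\ge0$

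$$\Pr(|X|>(1+t)\rho)\le e^{-t^2/2},\qquad \|\mathbb E[Yg^\top]\|_F^2\le\mathbb E|Y|^2. \tag{1}$$

These are Gaussian concentration and Bessel's inequality.

### B. Problem description

For $i\in\mathcal M$ and $k\ge1$, consider the network of [1],

$$x_i(k+1)=\sum_{j}A_{ij}x_j(k)+B_iu_i(k)+w_i(k),\qquad y_i(k)=\sum_jC_{ij}x_j(k)+d_i(k).$$

The global vectors $x(1)$, $w(k)$ and $d(k)$ are independent, centered and Gaussian, with arbitrary covariances. We regard $x$ and $u$ as deviations from a fixed nominal trajectory. Subsystem $j$ is a neighbor of $i$ if $A_{ij}\ne0$ or $C_{ij}\ne0$.

**Definition 1 (Admissible controller).** Let delays $D_{ij}\in\{0,1,\dots,\infty\}$ be given. A controller is admissible if each $u_i(k)$ is a Borel function of the measurements $y_j(l)$ with $l\le k-D_{ij}$ and of a common random seed that is independent of $x(1)$ and the noise.

**Assumption 1 (Partial nestedness).** The delays satisfy $D_{ii}=0$ and $D_{ij}\le D_{il}+D_{lj}$. Moreover, $D_{ij}\le1$ whenever $j$ is a neighbor of $i$.

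Forwarding measurements between neighbors once per step satisfies this assumption. The observer and tube feedback of [1] are then admissible. Additional messages exchanged for online optimization are not part of our model.

Fix a horizon $T\ge1$. Let $\zeta=(\zeta^{(1)},\dots,\zeta^{(m)})$ be a linear function of $x(1),\dots,x(T+1)$ and $u(1),\dots,u(T)$, with $m$ blocks of arbitrary sizes. For a vector or matrix with these block rows, put

$$\|X\|_{\mathcal R}=\max_j\|X^{(j)}\|_F .$$

A bound on $\|\zeta\|_{\mathcal R}$ can describe any intersection of $m$ centered slabs and ellipsoids in states and inputs.

**Definition 2 (Optimal tube radius).** Let $r^*(\varepsilon)$ be the infimum of all $r>0$ for which some admissible controller and some deterministic center $\zeta_0$ satisfy

$$\Pr(\|\zeta-\zeta_0\|_{\mathcal R}\le r)\ge1-\varepsilon .$$

The infimum over deterministic affine controllers is $r_{\rm lin}(\varepsilon)$.

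Write the initial state and all noise as linear functions of one vector $\omega\sim\mathcal N(0,I_N)$. The following is the static reduction of [4].

**Lemma 1.** *There are matrices $G$, $H_{i,k}$ and projections $P_{i,1}\preceq\dots\preceq P_{i,T}$ such that*

$$\zeta=G\omega+\sum_{i\in\mathcal M}\sum_{k=1}^TH_{i,k}u_i(k), \tag{2}$$

*and the admissible inputs $u_i(k)$ are exactly the Borel functions of $P_{i,k}\omega$ and the seed.*

*Proof.* Equation (2) follows from linearity. Let $\bar y$ be the output for $u=0$. Let $P_{i,k}$ project onto the span of the linear forms that make up $\bar y_j(l)$, $l\le k-D_{ij}$.

An input $u_r(s)$ enters $y_j(l)$ only if $s<l$ and $D_{jr}\le l-s$. If also $l\le k-D_{ij}$, the triangle inequality shows that every measurement available to $r$ at time $s$ is available to $i$ at time $k$. By induction on time, subsystem $i$ can reproduce these inputs. It can therefore convert its entries of $y$ into those of $\bar y$, and conversely. ∎

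We set $P_{i,0}=0$ and $P_{i,k}=I$ for $k>T$.

## III. Distributed output feedback with correlated sampling

### A. Correlated sampling

We use the coupling in [15, Prop. 4].

**Lemma 2.** *There is a jointly measurable random map $\mathsf S:\mathbb R^N\to\mathbb R^N$ such that, for all $a,a'$,*

$$\mathsf S(a)\sim\mathcal N(a,I),\qquad \Pr(\mathsf S(a)\ne\mathsf S(a'))\le|a-a'| .$$

*Proof.* Let points $(p,h)\in\mathbb R^N\times\mathbb R_{>0}$ arrive in time as a Poisson process of unit intensity. Let $\mathsf S(a)$ be the position $p$ of the first point below the graph of the density of $\mathcal N(a,I)$. It has the stated law.

The two samples agree if the first point below either graph lies below both. If $t$ is the total variation distance of the two laws, this fails with probability $2t/(1+t)$. Finally, $t\le|a-a'|/\sqrt{2\pi}$. ∎

### B. Covariance LMIs

A *coalition* is an index $\mathbf k\in\mathcal K=\{0,\dots,T+1\}^M$. Subsystem $i$ takes part from time $k_i$ on, and does not take part if $k_i=T+1$. Let $W_{\mathbf k}$ be the span of the columns of all $H_{i,l}$ with $l\ge k_i$. These are the directions in which the coalition can move $\zeta$.

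For free matrices $\Theta_{i,l}$ and $U^{\mathbf k}_{i,l}$, where $1\le l\le T$, define

$$K_{\mathbf k}=\sum_i\sum_{l\ge k_i}H_{i,l}U^{\mathbf k}_{i,l},\qquad R=G+\sum_{i,l}H_{i,l}\Theta_{i,l}P_{i,l}+\sum_{\mathbf k}K_{\mathbf k}. \tag{3}$$

Thus $K_{\mathbf k}$ is an arbitrary matrix with range in $W_{\mathbf k}$. Given $\delta\in(0,1]$, we minimize $\bar\rho^2$ over these matrices and symmetric $V_{\mathbf k}$, $J_{\mathbf k}$, $\Sigma$, subject to

$$\begin{bmatrix}V_{\mathbf k}&K_{\mathbf k}\\K_{\mathbf k}^\top&J_{\mathbf k}\end{bmatrix}\succeq0,\qquad \operatorname{tr}(P_{i,k_i}^\perp J_{\mathbf k})\le\Big(\frac{\delta}{M|\mathcal K|}\Big)^2\qquad\forall i,\mathbf k, \tag{4a}$$

$$\begin{bmatrix}\Sigma-\sum_{\mathbf k}V_{\mathbf k}&R\\R^\top&I\end{bmatrix}\succeq0,\qquad \operatorname{tr}\Sigma^{(jj)}\le\bar\rho^2\qquad\forall j. \tag{4b}$$

Here $\Sigma^{(jj)}$ is the $j$th diagonal block. Let $\rho(\delta)$ be the infimum of $\bar\rho\ge0$. Since $|\mathcal K|=(T+2)^M$, this SDP has polynomial size for fixed $M$.

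### C. Controller structure

Take a feasible point, put $L_{\mathbf k}=J_{\mathbf k}^{1/2}$, and let the seed consist of independent samplers $\mathsf S_{\mathbf k}$. The control law is

$$u_i(l)=\Theta_{i,l}P_{i,l}\omega+\sum_{\mathbf k:\,k_i\le l}U^{\mathbf k}_{i,l}L_{\mathbf k}^+\,\mathsf S_{\mathbf k}(L_{\mathbf k}P_{i,k_i}\omega). \tag{5}$$

It is admissible by Lemma 1. The argument of the sampler is the local least-squares estimate of $L_{\mathbf k}\omega$ at time $k_i$.

**Lemma 3.** *Under (5), with probability at least $1-\delta$, the output $\zeta$ equals a centered Gaussian vector with covariance at most $\Sigma$.*

*Proof.* By Lemma 2 and (4a),

$$\Pr\big(\mathsf S_{\mathbf k}(L_{\mathbf k}P_{i,k_i}\omega)\ne\mathsf S_{\mathbf k}(L_{\mathbf k}\omega)\big)\le\mathbb E|L_{\mathbf k}P_{i,k_i}^\perp\omega|\le\frac{\delta}{M|\mathcal K|}.$$

Hence all these pairs agree with probability at least $1-\delta$.

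The vectors $\eta_{\mathbf k}=\mathsf S_{\mathbf k}(L_{\mathbf k}\omega)-L_{\mathbf k}\omega$ are standard Gaussian, mutually independent and independent of $\omega$. Put $\Gamma_{\mathbf k}=K_{\mathbf k}L_{\mathbf k}^+$. The Schur complement in (4a) gives $\Gamma_{\mathbf k}L_{\mathbf k}=K_{\mathbf k}$ and $\Gamma_{\mathbf k}\Gamma_{\mathbf k}^\top\preceq V_{\mathbf k}$. On the agreement event,

$$\zeta=R\omega+\sum_{\mathbf k}\Gamma_{\mathbf k}\eta_{\mathbf k}.$$

The covariance of the right-hand side is at most $\Sigma$ by (4b). ∎

Put $\kappa=1+\sqrt{2\ln(2m/\varepsilon)}$. For $\delta=\varepsilon/2$, Lemma 3 and (1) give $\Pr(\|\zeta\|_{\mathcal R}\le\kappa\bar\rho)\ge1-\varepsilon$. The constraints on the nominal trajectory can be tightened by this tube in the usual way.

### D. Main result

**Theorem 1.** *For every $M$ there are constants $\varepsilon_M>0$ and $c_M<\infty$ with the following property. For every Gaussian network of $M$ subsystems satisfying Assumption 1, every horizon $T$ and all $0<\delta\le\varepsilon\le\varepsilon_M$,*

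$$\rho(\delta)\le\frac{\varepsilon}{\delta}\,\Lambda\,r^*(\varepsilon),\qquad \Lambda=c_MT^{3M/2}\ln(1/\varepsilon). \tag{6}$$

*In particular,*

$$r^*(\varepsilon)\le\kappa\,\rho(\varepsilon/2)\le2\kappa\Lambda\,r^*(\varepsilon),$$

*and every radius above $\kappa\rho(\varepsilon/2)$ is achieved with risk at most $\varepsilon$ by a controller (5). The same holds for every problem of the form (2) with nested projections $P_{i,1}\preceq\dots\preceq P_{i,T}$.*

The proof is given in the appendix. It assumes no continuity or integrability of the competing controller.

### E. Linear feedback

Let $\vartheta^2$ be the smallest nonzero eigenvalue among the matrices $\sum_iP^\perp_{i,k_i}$, $\mathbf k\in\mathcal K$. It is small when several subsystems know almost, but not exactly, the same quantity. If all projections commute, as in the centralized case, then $\vartheta\ge1$.

**Corollary 1.** *Under the assumptions of Theorem 1,*

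$$r_{\rm lin}(\varepsilon)\le2\kappa\Lambda\,(1+\varepsilon/\vartheta)\,r^*(\varepsilon).$$

*Proof.* Let $P_{\mathbf k}$ project onto $\bigcap_i\operatorname{im}P_{i,k_i}$. Then $P_{\mathbf k}^\perp\preceq\vartheta^{-2}\sum_iP_{i,k_i}^\perp$, so (4a) gives $\|L_{\mathbf k}P_{\mathbf k}^\perp\|_F\le\delta/(\vartheta|\mathcal K|)$.

Replace each sample in (5) by $L_{\mathbf k}P_{\mathbf k}\omega$. The new controller is linear and admissible. Its output is $\zeta=R_0\omega$, with $R_0=R-\sum_{\mathbf k}\Gamma_{\mathbf k}L_{\mathbf k}P_{\mathbf k}^\perp$. Since $\|R\|_{\mathcal R}\le\bar\rho$ and $\|\Gamma_{\mathbf k}\|_{\mathcal R}\le\bar\rho$, for every $\delta\in(0,1]$ we have

$$\|R_0\|_{\mathcal R}\le(1+\delta/\vartheta)\bar\rho. \tag{7}$$

Now take $\delta=\varepsilon/2$ and use (1) and (6). ∎

### F. Pointwise-in-time constraints

The PRS of [1], [2] constrain each time step separately on an infinite horizon. Let $\zeta(k)$ be a linear function of $(x(k),u(k))$ with $m$ blocks.

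**Corollary 2.** *Let Assumption 1 hold, with all delays at most an integer $D\ge1$. Suppose that every state of the noise-free plant can be steered to zero in $n_c$ steps. Let $0<\varepsilon\le\varepsilon_M$ and $r>0$, and suppose that some admissible controller satisfies $\Pr(\|\zeta(k)\|_{\mathcal R}>r)\le\varepsilon$ for all $k\ge1$. Then an admissible controller composed of laws (5) and linear deadbeat corrections satisfies*

$$\Pr\big(\|\zeta(k)\|_{\mathcal R}>c_M'\,\kappa\,\varepsilon^{-(3M+2)/2}\,r\big)\le c_M'(D+n_c)\,\varepsilon\qquad\forall k\ge1,$$

*where $c_M'$ depends only on $M$.*

This is also proved in the appendix.

## IV. Examples

In both examples $T=1$, $D_{ij}=1$ for $i\ne j$, and $0<\beta\le1$. The variables $\eta_i$ are independent standard Gaussian measurement noises.

We use rounding to the nearest point of a grid $h(\mathbb Z+U)$, where $U$ is uniform modulo one. Two numbers $a,a'$ are rounded differently with probability at most $|a-a'|/h$.

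### Linear feedback has unbounded loss

Two actuators compensate a common load $s$ and must remain closely synchronized. Subsystem 1 has states $s,q_1$, and subsystem 2 has state $q_2$. Let

$$s(k+1)=w(k),\qquad q_i(k+1)=s(k)-u_i(k),\qquad y_i(k)=s(k)+\beta\eta_i(k),$$

where $s(1)$ and $w(k)$ are standard Gaussian. The constrained outputs are

$$\zeta^{(1)}=q_1(2)/\beta,\qquad \zeta^{(2)}=(q_1(2)-q_2(2))/\beta^2.$$

**Proposition 1.** *For $0<\varepsilon\le1/2$, we have $r^*(\varepsilon)\le1/\varepsilon$ and $r_{\rm lin}(\varepsilon)\ge1/(4\beta)\ge1/(6\vartheta)$. Moreover, under every admissible controller with square-integrable $\zeta$, one component of $\zeta$ has standard deviation at least $1/(2\beta)$.*

*Proof.* Let $u_i$ be the rounding of $y_i$ to a common grid with $h=2\beta/\varepsilon$. With probability at least $1-\varepsilon$, both inputs equal the rounding of $s$. Then $\zeta^{(2)}=0$ and $|\zeta^{(1)}|\le1/\varepsilon$.

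For any admissible controller, $\beta s-\eta_1$ is independent of $u_1$, and $\eta_1$ is independent of $u_2$. If $\zeta$ is square integrable, then $\mathbb E[u_1\eta_1]=\beta\,\mathbb E[u_1s]$ and $\mathbb E[u_2\eta_1]=0$. Therefore

$$\mathbb E[\zeta^{(1)}s]-\mathbb E[\zeta^{(2)}\eta_1]=1/\beta. \tag{8}$$

Cauchy–Schwarz gives the bound on the standard deviation.

For an affine controller this component is Gaussian. It lies in an interval of half-length $r$ with probability at most $2\beta r$, so $r_{\rm lin}(\varepsilon)\ge1/(4\beta)$. Finally, the measurements have correlation $1/(1+\beta^2)$, which gives $\vartheta^2=\beta^2/(1+\beta^2)\ge\beta^2/2$. ∎

Letting $\beta\to0$ gives an unbounded loss at fixed risk. The same loss affects any PRS obtained from Chebyshev's inequality, whatever the controller. Lemma 3 avoids it because it bounds the covariance of a vector that equals $\zeta$ only with high probability.

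### A restriction on the risk is necessary

Now take three subsystems. Let $s_1,s_2$ be independent standard Gaussian states of subsystem 1, and put $s_3=-s_1-s_2$. Let $y_i=s_i+\beta\eta_i$ and $q_i(2)=s_i-u_i$, with outputs

$$\zeta^{(1)}=q_1(2)/\beta,\qquad \zeta^{(2)}=(q_1(2)+q_2(2)+q_3(2))/\beta^2 .$$

**Proposition 2.** *For $1/4<\varepsilon<1$ and $0<\delta\le1$, we have $r^*(\varepsilon)\le2/(\varepsilon-1/4)$ and $\rho(\delta)\ge1/(6\beta)$. Hence (6) cannot hold for $M=3$ and $\varepsilon>1/4$ with any factor independent of the plant.*

*Proof.* Let $u_i$ be the rounding of $y_i$ to $h(\mathbb Z+U_i)$. Here $U_1,U_2$ are independent, $U_3=-U_1-U_2$, and $h=3\beta/(\varepsilon-1/4)$.

The rounding errors of $s_1$ and $s_2$ are independent and uniform on $[-h/2,h/2]$. Their sum lies in this interval with probability $3/4$, and then the roundings of $s_1,s_2,s_3$ sum to zero. Each $y_i$ is rounded like $s_i$, except with probability at most $\beta/h$. Thus, with probability at least $1-\varepsilon$, we have $\zeta^{(2)}=0$ and $|\zeta^{(1)}|\le h/(2\beta)$.

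Any two measurements have correlation at most $1/\sqrt2$ in absolute value. Hence $\vartheta^2\ge1-1/\sqrt2>1/4$. By (7), each feasible point of (4) gives a linear controller whose output components have standard deviations at most $3\bar\rho$. Identity (8) holds with $s_1$ in place of $s$, so $3\bar\rho\ge1/(2\beta)$. ∎

## V. Conclusion

Under a chance constraint, linear output feedback can be arbitrarily conservative even for partially nested Gaussian networks. At sufficiently small risk, correlated sampling reduces the loss in tube radius to a factor that depends only on $M$, $T$, $m$ and $\varepsilon$. The design remains a covariance problem with LMIs, and its value also bounds from below the tube of every admissible nonlinear controller.

### Outlook

The best dependence on the horizon remains open. So does the question of whether the risk threshold can be independent of $M$. We have treated fixed nominal trajectories, and combining (5) with online resets of the nominal state would need a separate analysis.

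## Appendix

### A. Proof of Theorem 1

By Lemma 3 it suffices to prove (6). Part 1 normalizes an arbitrary controller. Part 2 splits its output into bounded contributions of the coalitions. Part 3 constructs a cutoff that removes the failure event. Part 4 integrates by parts to obtain a feasible point of (4).

We use the constants

$$n_0=3^{M(M-1)},\qquad \tau=\tfrac12(4n_0)^{-M},\qquad \varepsilon_M=\tau^2/4^{M+2},\qquad \lambda=\sqrt{2\ln(1/\varepsilon)} .$$

**Part 1: Normalization.**

Take $r>r^*(\varepsilon)$. By homogeneity we may assume $r=1$. Choose a controller that achieves this radius, and fix a value of its seed for which the failure probability is at most $\varepsilon$.

Approximate its control laws in probability by smooth, compactly supported functions $f_{i,k}$. This gives a smooth Lipschitz map

$$\Phi(\omega)=G\omega-\zeta_0+\sum_{i,k}H_{i,k}f_{i,k}(P_{i,k}\omega),\qquad \Pr(\|\Phi\|_{\mathcal R}>2)\le2\varepsilon .$$

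No estimate below depends on its Lipschitz constant. Put $b=\min\{1,(\|\Phi\|_{\mathcal R}-2)_+\}$. Then $b$ is Lipschitz, $\mathbb Eb^2\le2\varepsilon$, and $b<1$ implies $\|\Phi\|_{\mathcal R}<3$.

For $1\le k\le T+1$, let $\Pi_{i,k}=P_{i,k}-P_{i,k-1}$. Let $k\mathbf e_i$ be the coalition with entry $k$ at position $i$ and zeros elsewhere. We claim that there are matrices $X_{i,k}=X_{i,k}\Pi_{i,k}$ with

$$\operatorname{im}(X_{i,k}-G\Pi_{i,k})\subseteq W_{k\mathbf e_i},\qquad \|X_{i,k}\|_{\mathcal R}\le6. \tag{9}$$

Obtain $\omega'$ from $\omega$ by resampling the component $\Pi_{i,k}\omega$, and put

$$\eta=(\omega-\omega')/\sqrt2,\qquad \Delta=(\Phi(\omega)-\Phi(\omega'))/\sqrt2 .$$

Then $\eta\sim\mathcal N(0,\Pi_{i,k})$. The inputs of subsystem $i$ before time $k$ are unchanged, so $\Delta-G\eta\in W_{k\mathbf e_i}$.

Let $\mathcal A$ be the event that both values of $\Phi$ have norm at most 2. Its complement has probability at most $4\varepsilon$. By Cauchy–Schwarz,

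$$S:=\mathbb E[1_{\mathcal A}\eta\eta^\top]\succeq(1-\sqrt{12\varepsilon})\,\Pi_{i,k}\succeq\tfrac12\Pi_{i,k}.$$

The matrix $X_{i,k}=\mathbb E[1_{\mathcal A}\Delta\eta^\top]S^+$ has the range property because $SS^+=\Pi_{i,k}$. By (1), its norm is at most $2\cdot4/\sqrt2<6$. This proves (9).

**Part 2: Decomposition into coalitions.**

Write

$$\omega=g+v_1+\dots+v_M,$$

with independent summands of law $\mathcal N(0,\sigma^2I)$ and $\sigma^2=1/(M+1)$. Let $\mathcal F_{\mathbf k}$ be generated by $g$ and all $P_{i,k_i}v_i$. With independent copies $v_i'$, define

$$\Psi_{\mathbf k}=\mathbb E[b(\omega)\mid\mathcal F_{\mathbf k}]=\mathbb E_{v'}\,b\Big(g+\sum_i\big(P_{i,k_i}v_i+P^\perp_{i,k_i}v_i'\big)\Big). \tag{10}$$

Put $\Psi^*=\max_{\mathbf k}\Psi_{\mathbf k}$ and $\mathcal G=\{\Psi^*\le\tau\}$.

**Lemma 4.** *There are $\mathcal F_{\mathbf k}$-measurable vectors $Y_{\mathbf k}$, with $\|Y_{\mathbf k}\|_{\mathcal R}\lesssim1$ everywhere, such that on $\mathcal G$:*

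- *(a) $\Phi(\omega)=\sum_{\mathbf k}Y_{\mathbf k}$;*
- *(b) $Y_{\mathbf k}\in W_{\mathbf k}$ if $\mathbf k$ has at least two nonzero entries;*
- *(c) $Y_{k\mathbf e_i}-G\Pi_{i,k}v_i\in W_{k\mathbf e_i}$ for $k\ge1$.*

Multiparameter martingale differences of $\Phi$ would satisfy (a)–(c). They need not be bounded, because they average over the failure event. We therefore evaluate $\Phi$ only at selected points where $b<1$.

*Proof.* Fix $(g,v)$.

*Step 1: Reference points.* Put $\ell(t)=\lfloor t/(M+1)\rfloor$ and $\bar t=(M+1)(T+1)$. For $\mathbf t\in\{0,\dots,\bar t\}^M$, let

$$\mu_{i,\mathbf t}=\mathcal N\big(P_{i,\ell(t_i)}v_i,\ \sigma^2P^\perp_{i,\ell(t_i)}\big).$$

Call a tuple $(\mathbf t^1,\dots,\mathbf t^M)$ of grid points *close* if its pairwise distances in the maximum norm are at most one. A grid point occupies a given position in at most $n_0$ close tuples.

We draw points $p_j(\mathbf t)\in\mathbb R^N$ in rounds $j=1,\dots,M$. For each close tuple and $0\le j\le M$, define

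$$b_j=\int b\Big(g+\sum_{i\le j}p_i(\mathbf t^i)+\sum_{i>j}z_i\Big)\prod_{i>j}\mu_{i,\mathbf t^i}(dz_i).$$

In round $j$, call a candidate for $p_j(\mathbf t)$ *acceptable* if both it and its reflection about the mean of $\mu_{j,\mathbf t}$ give $b_j\le(4n_0)^j\tau$ for every close tuple with $\mathbf t^j=\mathbf t$. Using fresh randomness, draw $p_j(\mathbf t)$ from $\mu_{j,\mathbf t}$ conditioned on acceptability. If the acceptable set has measure zero, draw it without conditioning.

On $\mathcal G$, each $b_0$ equals some $\Psi_{\mathbf k}$ and is at most $\tau$. Suppose that all $b_{j-1}\le(4n_0)^{j-1}\tau$. The mean of $b_j$ over an unconditioned candidate is $b_{j-1}$. By Markov's inequality and a union bound, the acceptable set has measure at least $1-2n_0/(4n_0)=1/2$.

By induction, $b_M\le1/2$. The conditioning is also symmetric. Hence, on $\mathcal G$,

$$b\Big(g+\sum_ip_i(\mathbf t^i)\Big)\le\tfrac12\quad\text{for all close tuples},\qquad \mathbb E_p\,p_i(\mathbf t)=P_{i,\ell(t_i)}v_i . \tag{11}$$

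Here $\mathbb E_p$ averages over the draws.

Each round looks only one grid step further than the previous one. Thus, both on and off $\mathcal G$, the point $p_j(\mathbf t)$ can be realized as a Borel function of the auxiliary randomness and of

$$g,\qquad P_{i,\ell(t_i+j)}v_i\quad(i\in\mathcal M). \tag{12}$$

*Step 2: A Jacobian identity.* At each integer point $\mathbf t$ of $[-1,\bar t]^M$, define a measure $a_i(\mathbf t)$ on $\mathbb R^N$. It is zero if $t_i=-1$. Otherwise it is the unit mass at $p_i(\max\{\mathbf t,0\})$, where the maximum is componentwise. Extend $a_i$ multilinearly over each unit cell.

For a cell $Q$, define a finitely supported signed measure on $(\mathbb R^N)^M$ by

$$\nu_Q=\int_Q\sum_{\pi}\operatorname{sgn}(\pi)\;\partial_{\pi(1)}a_1(\mathbf s)\otimes\dots\otimes\partial_{\pi(M)}a_M(\mathbf s)\,d\mathbf s ,$$

where $\pi$ runs over the permutations of $\mathcal M$. Its total variation is at most $2^MM!$. Each of its atoms has the form $(p_1(\mathbf t^1),\dots,p_M(\mathbf t^M))$ for a close tuple. We claim that

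$$\sum_Q\nu_Q\ \text{ is the unit mass at }(v_1,\dots,v_M). \tag{13}$$

It suffices to test (13) on products $\psi_1\otimes\dots\otimes\psi_M$. The functions $\phi_i(\mathbf s)=\int\psi_i\,da_i(\mathbf s)$ are continuous and polynomial on each cell. They satisfy $\phi_i=0$ on the face $s_i=-1$. Since $P_{i,T+1}=I$, they satisfy $\phi_i=\psi_i(v_i)$ on the face $s_i=\bar t$. The tested sum equals

$$\int_{[-1,\bar t]^M}d\phi_1\wedge\dots\wedge d\phi_M .$$

Suppose that one $\phi_i$ is replaced by a function of the same regularity that vanishes on both of its faces. Then the integral is zero. Indeed, Stokes' theorem turns it into a boundary integral of $\pm\phi_i\bigwedge_{j\ne i}d\phi_j$, with interior faces cancelling. On the two faces in direction $i$ we have $\phi_i=0$, and on the faces in direction $j\neq i$ the function $\phi_j$ is constant.

By multilinearity we may therefore replace each $\phi_i$, one at a time, by $\psi_i(v_i)(1+s_i)/(1+\bar t)$. The integral becomes $\prod_i\psi_i(v_i)$, which proves (13).

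*Step 3: The vectors $Y_{\mathbf k}$.* Give the cell $Q=\mathbf t+[0,1]^M$ the *type* $\mathbf k\in\mathcal K$ with $k_i=\ell(t_i)+1$. Thus $k_i=0$ exactly when $t_i=-1$. There are at most $(M+1)^M$ cells of each type. Define

$$Y_{\mathbf k}=\mathbb E_p\sum_{Q\text{ of type }\mathbf k}\int(\Phi\,1_{\{b<1\}})\Big(g+\sum_iz_i\Big)\,\nu_Q(dz).$$

Then $\|Y_{\mathbf k}\|_{\mathcal R}\le3(M+1)^M2^MM!$.

The grid points used by $Q$ have $i$th coordinate at most $t_i+1$, and $\ell(t_i+1+M)=k_i$. Hence $Y_{\mathbf k}$ is $\mathcal F_{\mathbf k}$-measurable by (12). On $\mathcal G$, the indicator equals one at every atom by (11). Property (a) now follows from (13).

Let $Q$ have type $\mathbf k$ with $k_i\ge1$. Throughout $Q$, the measure $a_i$ has mass one and is supported on $\{z:P_{i,k_i-1}z=P_{i,k_i-1}v_i\}$. Its derivatives have mass zero. Therefore $\nu_Q$ annihilates every function that depends on $z_i$ only through $P_{i,k_i-1}z_i$.

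In particular, it annihilates the terms of $\Phi$ containing $f_{i,l}$ with $l<k_i$. The remaining feedback terms take values in $W_{\mathbf k}$. Of the affine part $Gg-\zeta_0+\sum_jGz_j$, only $Gz_i$ can survive. If $\mathbf k$ has a second nonzero entry, this term vanishes as well. This proves (b).

Finally, let $\mathbf k=k\mathbf e_i$. On $Q$, the measure $a_i$ depends only on $s_i$, and $a_j$ has mass $1+s_j$ for $j\ne i$. Hence

$$\int z_i\,\nu_Q(dz)=p_i((t_i+1)\mathbf e_i)-p_i(t_i\mathbf e_i).$$

The sum over $t_i=(M+1)(k-1),\dots,(M+1)k-1$ telescopes. By (11), its mean is $\Pi_{i,k}v_i$. This proves (c). ∎

Put $\tilde Y_{k\mathbf e_i}=Y_{k\mathbf e_i}-X_{i,k}v_i$ for $k\ge1$, and $\tilde Y_{\mathbf k}=Y_{\mathbf k}$ for all other coalitions. These vectors are still $\mathcal F_{\mathbf k}$-measurable. By Lemma 4 and (9), on $\mathcal G$,

$$\tilde\Phi:=\Phi(\omega)-\sum_{i}\sum_{k=1}^{T+1}X_{i,k}v_i=\sum_{\mathbf k}\tilde Y_{\mathbf k},\qquad \tilde Y_{\mathbf k}\in W_{\mathbf k}\ \text{ for }\mathbf k\ne0. \tag{14}$$

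**Part 3: The cutoff.**

Let

$$\chi=\min\{1,(2-2\Psi^*/\tau)_+\},\qquad \mathcal B=\{\Psi^*>\tau/2\}.$$

The function $\chi$ is Lipschitz in $(g,v)$. It equals zero off $\mathcal G$ and one off $\mathcal B$. Its gradient therefore vanishes almost everywhere outside $\mathcal G\cap\mathcal B$. Since $b(\omega)$ is one of the $\Psi_{\mathbf k}$, we have $\|\chi\Phi\|_{\mathcal R}\le3$.

Apply Doob's $L^2$ maximal inequality successively in the independent variables $v_1,\dots,v_M$, as in [21]. This gives $\mathbb E(\Psi^*)^2\le4^M\mathbb Eb^2$, and so

$$\Pr(\mathcal B)\le8\cdot4^M\varepsilon/\tau^2\le\tfrac12 .$$

In particular, $\bar\chi:=\mathbb E\chi\ge1/2$. Define

$$\xi_{\mathbf k}=\mathbb E[\nabla_g\chi\mid\mathcal F_{\mathbf k}],\qquad \alpha_{\mathbf k}=\Pr(\mathcal B\mid\mathcal F_{\mathbf k})+\varepsilon .$$

Then $\varepsilon\le\alpha_{\mathbf k}\le2$ and $\mathbb E\alpha_{\mathbf k}\lesssim\varepsilon$. We claim that

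$$|P^\perp_{i,k_i}\xi_{\mathbf k}|\lesssim\lambda\alpha_{\mathbf k}\qquad\forall i,\mathbf k. \tag{15}$$

Let $h$ be a unit vector, and move $(g,v_i)$ to $(g+sh,v_i-sh)$. For any coalition $\mathbf l$, this shifts the argument of $b$ in the formula (10) for $\Psi_{\mathbf l}$ by $sP^\perp_{i,l_i}h$. The shift can be absorbed into the Gaussian variable $v_i'$. By the total variation bound for Gaussian shifts, $\Psi_{\mathbf l}$ changes by at most $|s|/\sigma$. Hence, almost everywhere,

$$|h^\top(\nabla_g\chi-\nabla_{v_i}\chi)|\le\frac2{\sigma\tau}1_{\mathcal B}.$$

Now suppose that $P_{i,k_i}h=0$. Then $Z=h^\top v_i/\sigma$ is standard Gaussian and independent of $\mathcal F_{\mathbf k}$. Integration by parts in $Z$ gives

$$\begin{aligned}\big|\mathbb E[h^\top\nabla_{v_i}\chi\mid\mathcal F_{\mathbf k}]\big|&=\sigma^{-1}\big|\mathbb E[(\chi-1)Z\mid\mathcal F_{\mathbf k}]\big|\\&\le\sigma^{-1}\big(\lambda\Pr(\mathcal B\mid\mathcal F_{\mathbf k})+\mathbb E(|Z|-\lambda)_+\big).\end{aligned}$$

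The last expectation is at most $e^{-\lambda^2/2}=\varepsilon$. Combining the two estimates over a countable dense set of such $h$ proves (15).

We also need, for every block $j$,

$$\mathbb E\big[\alpha_{\mathbf k}|\tilde Y_{\mathbf k}^{(j)}|^2\big]\lesssim\varepsilon\lambda^2 . \tag{16}$$

By Lemma 4, (9) and (1), the variable $F=|\tilde Y^{(j)}_{\mathbf k}|^2$ has an exponential tail with constants depending only on $M$. Now use

$$\mathbb E[\alpha_{\mathbf k}F]\le t\,\mathbb E\alpha_{\mathbf k}+2\,\mathbb E(F-t)_+$$

with $t$ a sufficiently large multiple of $\lambda^2$. This gives (16).

**Part 4: A feasible point of the SDP.**

Write $\partial f_{i,k}$ for the Jacobian of $f_{i,k}$ at $P_{i,k}\omega$. Gaussian integration by parts in $g$ yields

$$\sigma^{-2}\mathbb E[\chi\tilde\Phi g^\top]=\bar\chi G+\sum_{i,k}H_{i,k}\,\mathbb E[\chi\,\partial f_{i,k}]\,P_{i,k}+\mathbb E[\tilde\Phi\,\nabla_g\chi^\top]. \tag{17}$$

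Choose $\Theta_{i,k}=\mathbb E[\chi\,\partial f_{i,k}]/\bar\chi$. Set $K_0$, $J_0$ and $V_0$ to zero. For $\mathbf k\ne0$, set

$$K_{\mathbf k}=\bar\chi^{-1}\mathbb E[\tilde Y_{\mathbf k}\nabla_g\chi^\top]=\bar\chi^{-1}\mathbb E[\tilde Y_{\mathbf k}\xi_{\mathbf k}^\top].$$

The gradient vanishes off $\mathcal G$, so (14) shows that $K_{\mathbf k}$ has range in $W_{\mathbf k}$. It is therefore of the form (3). Substituting (14) into (17) gives

$$\bar\chi R=\sigma^{-2}\mathbb E[\chi\tilde\Phi g^\top]-\mathbb E[Y_0\xi_0^\top].$$

The first term has $\mathcal R$-norm $\lesssim T$, by (1), (9) and $\|\chi\Phi\|_{\mathcal R}\le3$. Since $P_{i,0}^\perp=I$, inequality (15) bounds the second by a multiple of $\lambda\varepsilon\lesssim1$. Thus $\|R\|_{\mathcal R}\lesssim T$.

For $\mathbf k\ne0$ and a scalar $\theta>0$, put

$$J_{\mathbf k}=\theta^2\,\mathbb E\big[\xi_{\mathbf k}\xi_{\mathbf k}^\top/\alpha_{\mathbf k}\big],\qquad V_{\mathbf k}=(\theta\bar\chi)^{-2}\,\mathbb E\big[\alpha_{\mathbf k}\tilde Y_{\mathbf k}\tilde Y_{\mathbf k}^\top\big].$$

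The block matrix in (4a) is then the second-moment matrix of

$$\big(\sqrt{\alpha_{\mathbf k}}\,\tilde Y_{\mathbf k}/(\theta\bar\chi),\ \ \theta\,\xi_{\mathbf k}/\sqrt{\alpha_{\mathbf k}}\big),$$

so it is positive semidefinite. By (15), $\operatorname{tr}(P^\perp_{i,k_i}J_{\mathbf k})\lesssim\theta^2\lambda^2\varepsilon$. Hence (4a) holds for

$$\theta=\frac{c\,\delta}{|\mathcal K|\lambda\sqrt\varepsilon},$$

with $c>0$ depending only on $M$. By (16),

$$\operatorname{tr}V_{\mathbf k}^{(jj)}\lesssim|\mathcal K|^2\lambda^4(\varepsilon/\delta)^2 .$$

Finally, take $\Sigma=RR^\top+\sum_{\mathbf k}V_{\mathbf k}$. Then (4b) holds with

$$\bar\rho^2\lesssim T^2+|\mathcal K|^3\lambda^4(\varepsilon/\delta)^2\lesssim T^{3M}\ln^2(1/\varepsilon)\,(\varepsilon/\delta)^2 .$$

Undoing the scaling and letting $r\downarrow r^*(\varepsilon)$ proves (6). ∎

### B. Proof of Corollary 2

**Part 1: One window.** Put $T=\lfloor\varepsilon_M/\varepsilon\rfloor$ and consider the times $k_0+1,\dots,k_0+T$. Let $\bar P$ project onto the span of all zero-input measurements up to time $k_0$.

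The given controller violates a constraint in this window with probability at most $T\varepsilon\le\varepsilon_M$. Fix values of $\bar P\omega$ and of the seed for which this still holds. All earlier inputs are then constants. What remains is a problem (2) in the noise $\bar P^\perp\omega$, with the nested information subspaces $\bar P^\perp\operatorname{im}P_{i,k}$. Its matrices do not depend on the fixed values, and its optimal radius at risk $\varepsilon_M$ is at most $r$.

Apply Theorem 1 with risk $\varepsilon_M$ and $\delta=\varepsilon/2$. It gives a law $u'$ of the form (5) with $\bar\rho\lesssim\varepsilon^{-(3M+2)/2}r$.

Let $\bar x$ be the zero-input state. Let $x'$ be driven by $u'$ and the true process noise, starting from

$$x'(k_0+1)=\bar x(k_0+1)-\mathbb E[\bar x(k_0+1)\mid\bar P\omega].$$

By Lemma 3 and (1), at each time in the window the output of $(x',u')$ exceeds $\kappa\bar\rho$ in norm with probability at most $\varepsilon$.

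**Part 2: Implementation.** Every subsystem knows $\bar P\omega$ from time $k_0+D$ on. Within the window, apply zero input before that time and $u'$ from then on.

The difference $x-x'$ at time $k_0+2D$ depends only on the seed and on measurements up to time $k_0+D$. It is therefore known to every subsystem. An added linear deadbeat input removes it in $n_c$ steps. Thus $(x,u)=(x',u')$ at all times $k\ge k_0+2D+n_c$ in the window.

For $k_0=0$ we have $\bar P=0$, and $u'$ can be applied from the start without correction.

**Part 3: Concatenation.** Start with $k_0=0$. Start new windows at $k_0=t_0,t_0+T,t_0+2T,\dots$, where $t_0$ is an independent part of the seed and is uniform on $\{1,\dots,T\}$.

Any fixed time lies in the transient of one of these later windows with probability at most $(2D+n_c)/T$. Since $T\ge\varepsilon_M/(2\varepsilon)$, the total risk is at most

$$\varepsilon+(2D+n_c)/T\lesssim(D+n_c)\,\varepsilon .$$

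This proves the corollary. ∎

## References

[1] C. Mark and S. Liu, "A stochastic output-feedback MPC scheme for distributed systems," *Proc. American Control Conference*, 2020. arXiv:2001.10838.

[2] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," *Proc. IEEE Conference on Decision and Control*, 2018.

[3] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[4] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[5] J. Krainak, J. L. Speyer and S. I. Marcus, "Static team problems, Part I," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[6] A. Gattami, "Multi-objective linear quadratic team optimization," arXiv:1209.2551.

[7] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

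[8] W. Lin and E. Bitar, "A convex information relaxation for constrained decentralized control design problems," arXiv:1708.03991.

[9] T. Dokania and Y. K. Nakka, "Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints," arXiv:2603.19454.

[10] N. Kumagai and K. Oguri, "On the optimality of Markovian policies for chance-constrained covariance steering," arXiv:2608.22589.

[11] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[12] P. Grover, S. Y. Park and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, vol. 49, 2002.

[14] T. Holenstein, "Parallel repetition: simplification and the no-signaling case," *Theory of Computing*, vol. 5, 2009.

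[15] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632.

[16] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[17] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[18] M. Gromov, "Singularities, expanders and topology of maps. Part 2," *Geom. Funct. Anal.*, vol. 20, 2010.

[19] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[20] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[21] R. Cairoli, "Une inégalité pour martingales à indices multiples et ses applications," *Séminaire de Probabilités IV*, 1970.
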